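\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{tierrule}{Tiered Elimination Rule}
\newcommand{\voters}{\mathcal{V}}
\newcommand{\cands}{\mathcal{C}}
\newcommand{\drank}{\delta_{\mathrm{rank}}}
\newcommand{\dstrong}{\delta_{\mathrm{strong}}}
\renewcommand{\arraystretch}{1.25}

\title{One Preference Strength Threshold Gives Metric Distortion $11/5$\\ for Any Number of Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic voting rules for truthful voters in an unknown metric space. For each pair of candidates, a voter reports whether one is more than $\tau$ times as far from her as the other. Abramowitz, Anshelevich, and Zhu introduced this model and solved it for two candidates. For more candidates, their best thresholds give distortion $3.35$ when rankings are also known and $4$ when they are not. Later work achieved $3$ from rankings alone. We show that the threshold $\tau=5/3$ gives distortion $11/5$ for any number of candidates, using a polynomial-time elimination rule that needs no rankings. For this threshold the bound is exactly optimal: no deterministic rule does better, even with rankings and only two candidates. We also show that, when the number of candidates is unrestricted, no single threshold allows deterministic distortion below $2.03$, even with rankings. The best distortion obtainable from one threshold therefore lies between $2.03$ and $2.2$.
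\end{abstract}

\section{Introduction}
A ranking tells us which of two candidates a voter likes better, but it does not tell us whether she cares. In metric social choice, where a voter's cost for a candidate is her distance to that candidate, the price of this omission is known exactly. A deterministic rule that sees only rankings can guarantee a winner whose total cost is within a factor of $3$ of the optimum \cite{GHS,KK}, and no smaller factor is possible \cite{ABEPS}.

Abramowitz, Anshelevich, and Zhu \cite{AAZ} proposed asking voters which of their pairwise preferences are \emph{strong}, meaning that the two costs differ by more than a fixed factor. They found optimal rules for two candidates. For larger elections they chose a winner from the uncovered set of the resulting pairwise contests, and their analysis of this step either squares the two-candidate bound or adds $2$ to it. With one threshold, the resulting guarantees are weaker than what is now known from rankings alone. We show that for a suitable threshold this loss can be removed entirely, and that for some other thresholds a loss is unavoidable.

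\subsubsection*{Model and Notation}
A finite set $\voters$ of voters and a finite set $\cands$ of candidates lie in an unknown metric space with distance $d$. The social cost of a candidate $P$ is $SC(P)=\sum_{i\in\voters}d(i,P)$. Given a threshold $\tau\ge1$, voter $i$ \emph{strongly prefers} $P$ to $Q$, written $P\gg_i Q$, if $d(i,Q)>\tau\, d(i,P)$.

We consider both single-threshold settings of \cite{AAZ}. In the first, each voter reports only her relation $\gg_i$. In the second, she also ranks the candidates by non-decreasing distance, with ties broken arbitrarily. The \emph{distortion} of a rule is the smallest $\delta$ such that its winner $P$ satisfies $SC(P)\le\delta\cdot SC(Z)$ in every instance and for every $Z\in\cands$. We write $\dstrong(\tau)$ and $\drank(\tau)$ for the best distortion of a deterministic rule in the two settings, with no limit on the number of voters or candidates. Clearly $\drank(\tau)\le\dstrong(\tau)$.

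\subsubsection*{Our Contributions}
Our main result (Theorem \ref{thm:main}) is that
\[
\drank(5/3)=\dstrong(5/3)=\frac{11}{5}.
\]
The value $11/5$ is the two-candidate optimum for this threshold. So at $\tau=5/3$, extra candidates do no harm in the worst case, and rankings do no good. The upper bound improves on the multi-candidate guarantees of \cite{AAZ} for every choice of their single threshold, and on the bound of $3$ for rankings.

We also bound what could be gained from a different threshold. Theorem \ref{thm:lower} shows that $\drank(\tau)\ge2.03$ for every $\tau$. It further gives $\drank(2)\ge23/11$, whereas two candidates admit distortion $2$ at $\tau=2$. Table \ref{tab:results} summarizes these results.

\begin{table}[htb]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Information & Two candidates \cite{AAZ} & Any number: earlier & Any number: here\\ \hline
$\tau=5/3$, with rankings & $2.2$ & $[2.2,\ 3]$ & $2.2$\\ \hline
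$\tau=5/3$, no rankings & $2.2$ & $[2.2,\ 4.84]$ & $2.2$\\ \hline
Best $\tau$, with rankings & $2\sqrt2-1$ & $[2,\ 3]$ & $[2.03,\ 2.2]$\\ \hline
Best $\tau$, no rankings & $2$ & $[2,\ 4]$ & $[2.03,\ 2.2]$\\ \hline
\end{tabular}
\caption{Optimal deterministic distortion with one threshold. The earlier upper bounds are from \cite{GHS} and \cite{AAZ}. The earlier lower bounds follow from instances in \cite{AAZ,AFJV} (see Lemma \ref{lem:known}).}
\label{tab:results}
\end{table}

Our rule does not build a majority graph. Each voter sorts the remaining candidates into four tiers, starting from those she likes \emph{least}, and gives each tier a score. The candidate with the lowest total is removed, and the tiers are recomputed. We prove that every survivor costs at most $11/5$ times as much as the candidate just removed. The winner survives every round, so no loss accumulates.

\section{Related Work and Discussion}
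Metric distortion was introduced by Anshelevich et al.\ \cite{ABEPS}. Gkatzelis, Halpern, and Shah \cite{GHS} matched their lower bound of $3$ for deterministic ordinal rules, and Kizilkaya and Kempe \cite{KK} did so with the simpler Plurality Veto rule. For unrestricted elections, we know of no published guarantee below $3$ in the single-threshold settings of \cite{AAZ}.

\textbf{Other ballots with preference strengths.} The closest later work is by Anshelevich, Filos-Ratsikas, Jerrett, and Voudouris \cite{AFJV}. Their voters approve every candidate whose cost is within a given factor of their favorite's. They obtain distortion $1+\sqrt2$ when the distances between candidates are also known. They also prove that approval sets and rankings together cannot give less than $1+\sqrt2$. As $11/5<1+\sqrt2$, our result shows that threshold comparisons between all pairs are strictly more powerful than those ballots. Abbaszadeh et al.\ \cite{AALS} let voters mark strong preferences between consecutive candidates in their rankings. They obtain bounds below $3$ that depend on where the first marks appear, but their lower bound tends to $3$ as the number of candidates grows.

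\textbf{Techniques.} Repeatedly deleting the candidate with the lowest recomputed score is a classical idea, as in Baldwin's rule \cite{Baldwin}. It does not by itself ensure constant distortion, as the Single Transferable Vote shows \cite{SE}. From \cite{AAZ} we take the method of charging each voter's excess cost to the distance between two candidates. Our analysis adds a second charge, to the remaining candidate farthest from the one being eliminated. Describing a metric through distances to one reference candidate is also the viewpoint behind the biased metrics of Charikar and Ramakrishnan \cite{CR}. Our lower bound builds on the cyclic profile of \cite{AFJV} by adding an alternating pattern of strong and weak preferences.

\section{Preliminaries and Lower Bounds}
To describe an instance we give only the voters' costs. The following standard fact (see, e.g., \cite{Kempe}) tells us when these come from a metric.

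\begin{lemma}\label{lem:extend}
Let $c(i,Q)>0$ be given for all voters $i$ and candidates $Q$. Suppose that for each pair of distinct candidates $Q,Q'$ there is a number $D(Q,Q')$ with
\begin{equation}\label{eq:extend}
|c(i,Q)-c(i,Q')|\ \le\ D(Q,Q')\ \le\ c(i,Q)+c(i,Q')\qquad\text{for all } i\in\voters.
\end{equation}
Then some metric $d$ has $d(i,Q)=c(i,Q)$ for all $i$ and $Q$.
\end{lemma}
\begin{proof}
Take shortest paths in the complete bipartite graph with edge lengths $c$. By \eqref{eq:extend}, $c(i,Q)\le c(i,Q')+c(j,Q')+c(j,Q)$. So any path from a voter to a candidate can be reduced to one edge without becoming longer.
\end{proof}

In particular, any costs in $[1,3]$ come from a metric, with $D\equiv2$.

\subsection{Lower Bounds for a Single Threshold}

\begin{theorem}\label{thm:lower}
For every $\tau\ge1$ we have $\drank(\tau)\ge2.03$. Moreover, $\drank(2)\ge23/11$.
\end{theorem}

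The proof uses two lemmas. The first records what follows from known instances, taken from \cite{AAZ} and \cite[Lemma 3.3]{AFJV}. The second handles thresholds near $2$, where those instances are weakest.

\begin{lemma}\label{lem:known}
We have $\drank(\tau)\ge\frac{\tau+2}{\tau}$, already with two candidates, and $\drank(\tau)\ge\min\{\tau,3\}$.
\end{lemma}
\begin{proof}
For the first bound, take two voters with opposite strong preferences between two candidates. On a line, place the winner at $0$, the loser and its supporter at $1$, and the other voter just below $\frac1{\tau+1}$. The ratio of social costs approaches $\frac{\tau+2}{\tau}$.

For the second, let $\voters=\cands=\mathbb Z_N$. Voter $v$ has the ranking $v+1,\dots,v+N$ and no strong preferences. If $P$ wins, let $Z=P-1$. Give each voter cost $1$ for the candidates up to and including $Z$ in her ranking, and cost $\min\{\tau,3\}$ for the rest. All voters but one rank $P$ after $Z$, so the ratio tends to $\min\{\tau,3\}$ as $N\to\infty$.
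\end{proof}

\begin{lemma}\label{lem:zigzag}
Suppose $1<\rho\le\tau$ and $\rho(\tau-1)\le2$. Let $a=\frac1{\tau\rho-1}$ and $b=\frac1{2\rho}$. Then
\[
\drank(\tau)\ \ge\ \frac{a+\tau+3/2}{a+\tau b+1}.
\]
\end{lemma}
\begin{proof}
The hypotheses give $\tau<3$ and $\tau\rho-1\le1+\rho$, and hence $a\ge\frac1{1+\rho}\ge b$.

\medskip\noindent\emph{The ballots.} Let $N$ be even and $\voters=\cands=\mathbb Z_{2N}$. For voter $v$, candidate $v+k$ has \emph{position} $k\in\{1,\dots,2N\}$. Call this candidate \emph{near} if $k\le N$ is odd, \emph{far} if $k\le N$ is even, and \emph{middle} if $k>N$. The voter ranks the near candidates first, then the middle ones, then the far ones, each group by increasing position. She strongly prefers a near candidate to a far one exactly when the near one has the smaller position. She has no other strong preferences.

\medskip\noindent\emph{The costs.} Let $P$ be the winner and $Z=P-1$. For each $q\in\{1,\dots,2N\}$, exactly one voter has $Z$ in position $q$. For that voter, call a candidate \emph{early} if its position is at most $q$, and \emph{late} otherwise. Her costs $c$ are as follows, where a dash marks an empty class.
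\begin{center}
\begin{tabular}{|l|cc|cc|cc|}
\hline
 & \multicolumn{2}{c|}{near} & \multicolumn{2}{c|}{middle} & \multicolumn{2}{c|}{far}\\
 & early & late & early & late & early & late\\ \hline
$q<N$ odd & $a$ & $\rho a$ & -- & $\tau a$ & $\tau a$ & $\tau\rho a$\\
$q<N$ even & $b$ & $\rho b$ & -- & $\tau b$ & $\tau b$ & $\tau\rho b$\\
$q\ge N$ & $1/2$ & -- & $1/2$ & $\tau/2$ & $\tau/2$ & --\\ \hline
\end{tabular}
\end{center}
Costs are non-decreasing along each ranking. A strong pair never consists of a late near candidate and an early far one, so its cost ratio is at least $\tau$. A ratio above $\tau$ occurs only between an early near candidate and a late far one, and every such pair is strong. Thus the costs agree with the ballots up to equalities, which we remove below.

\medskip\noindent\emph{The triangle inequality.} Write each candidate as $Z+j$ with $-N<j\le N$. Put it in $B$ if $j\le0$ and in $A$ otherwise. Split these sets into $B_0,B_1$ and $A_0,A_1$ according to $j\bmod 2$. If $q<N$, a near or far candidate in position $k$ has $j=k-q$. The possible costs are therefore these:
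\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $B_0$ & $B_1$ & $A_0$ & $A_1$\\ \hline
$q<N$ odd & $a,\ \tau a$ & $\tau a$ & $\rho a,\ \tau a$ & $\tau a,\ \tau\rho a$\\
$q<N$ even & $\tau b$ & $b,\ \tau b$ & $\tau b,\ \tau\rho b$ & $\rho b,\ \tau b$\\ \hline
\end{tabular}
\end{center}
We define $D$ and check \eqref{eq:extend} for these two kinds of voters.
\begin{itemize}
\item For a pair within $B$, let $D=2b=1/\rho$. Sums are at least $2b$. Differences are at most $(\tau-1)a\le1/\rho$.
\item For a pair in $B_0\times A_1$, let $D=1$. Sums are at least $(1+\tau)a\ge1$ for odd $q$, and at least $(\tau+\rho)b\ge1$ for even $q$. Differences are at most $(\tau\rho-1)a=1$.
\item For any other pair, let $D=(1+\rho)b$. One member lies in $A$, so sums are at least $(1+\rho)b$. For odd $q$, differences are at most $(\tau\rho-\rho)a=1-(\rho-1)a\le1-(\rho-1)b=D$. For even $q$, they are at most $(\tau\rho-1)b\le D$.
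\end{itemize}
In all cases $1/\rho\le D\le1$. A voter with $q\ge N$ has differences at most $(\tau-1)/2\le1/\rho$ and sums at least $1$, so she satisfies \eqref{eq:extend} as well.

\medskip\noindent\emph{Removing equalities.} Define costs $c'$ by giving the candidate in position $k$ the cost $1+\eta k$, multiplied by $1$, $\frac{1+\tau}2$, or $\tau$ according as it is near, middle, or far. For small $\eta>0$, these costs lie in $[1,3]$ and induce the ballots with every inequality strict. For any $\epsilon>0$, the costs $c+\epsilon c'$ then induce exactly the given ballots, and they satisfy \eqref{eq:extend} with $D+2\epsilon$.

\medskip\noindent\emph{The ratio.} The pair $(c(i,P),c(i,Z))$ equals $(1+a,\,a)$ for the $N/2$ voters with odd $q<N$. It equals $(1/2,\,\tau b)$ for the $N/2-1$ voters with even $q<N$, and $(\tau/2,\,1/2)$ for the $N-1$ voters with $N<q<2N$. The other two voters have bounded costs. Letting $\epsilon\to0$ and then $N\to\infty$ proves the lemma.
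\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Lemma \ref{lem:known} covers $\tau\le1.94$ and $\tau\ge2.03$. For $\tau$ in between, apply Lemma \ref{lem:zigzag} with $\rho=1.94$, which is allowed because $1.94\cdot1.03<2$. Here $a<0.362$ and $b=1/3.88$, so
\[
(a+\tau+\tfrac32)-2.03\,(a+\tau b+1)=\tau(1-2.03\,b)-0.53-1.03\,a\ \ge\ 0.925-0.53-0.373\ >\ 0.
\]
Finally, $\rho=\tau=2$ gives $a=1/3$, $b=1/4$, and the bound $23/11$.
\end{proof}

\section{Multiple Candidates with a Single Threshold}
Throughout this section we fix
\[
\tau=\tfrac53,\qquad t=\tfrac1\tau=0.6,\qquad H=\tfrac{23}{17}.
\]

\subsection{Tiers and the Elimination Rule}
Given a set $S$ of remaining candidates, the ballot of voter $i$ divides $S$ into four \emph{tiers}, some of which may be empty. Higher tiers are better for her.
\begin{itemize}
\item Tier $0$ consists of the $P\in S$ for which there is no $Q\in S$ with $P\gg_i Q$.
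\item Tier $1$ consists of the other $P\in S$ for which $P\gg_i Q$ fails for at least one $Q$ in tier $0$.
\end{itemize}
Let $U$ be the rest of $S$. Each member of $U$ is strongly preferred to all of tier $0$.
\begin{itemize}
\item Tier $2$ consists of the $P\in U$ for which there is no $Q\in U$ with $P\gg_i Q$.
\item Tier $3$ is the rest of $U$.
\end{itemize}

\begin{tierrule}
Start with $S=\cands$. While $|S|>1$, compute every voter's tiers in $S$. Each voter gives scores $0$, $0.4$, $1$, and $H$ to the candidates in her tiers $0$, $1$, $2$, and $3$, respectively. Remove from $S$ one candidate with the smallest total score, breaking ties arbitrarily. The last candidate wins.
\end{tierrule}

The rule uses only the relations $\gg_i$ and runs in time $O(|\voters||\cands|^3)$. With two candidates it is the majority vote among voters with strong preferences, as in \cite{AAZ}. The next lemma contains everything we will use about the tiers.

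\begin{lemma}\label{lem:tiers}
Fix a voter $i$ and a set $S$. Let $k_P$ be the tier of $P$, and let $M=\max_{X\in S}d(i,X)$. For all $P,Q\in S$:
\begin{enumerate}
\item[(a)] If $k_P=k_Q+j+1$ with $j\ge0$, then $d(i,P)\le t^j d(i,Q)$.
\item[(b)] If $k_P=k_Q\le2$, then $d(i,P)\le\tau\,d(i,Q)$.
\item[(c)] If $k_P=0$ and $k_Q=1$, then $d(i,P)\le\tau^2d(i,Q)$.
\item[(d)] If $k_P\ge1$, then $d(i,P)\le tM$. If $k_P=3$, then $d(i,P)\le t^2M$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If some $X$ has $P\gg_i X$ but not $Q\gg_i X$, then $d(i,P)\le t\,d(i,X)\le d(i,Q)$. The definitions supply such an $X$ in three situations: when $k_P=1$ and $k_Q=0$; when $P\in U$ and $k_Q=1$ (with $X$ in tier $0$); and when $k_P=3$ and $k_Q=2$ (with $X\in U$). Next, if $P\in U$ and $k_Q=0$, then $d(i,P)\le t\,d(i,Q)$ by the definition of $U$. Finally, each $P$ in tier $3$ has $d(i,P)\le t\,d(i,P')$ for some $P'\in U$. Applying the bounds above to $P'$ settles the tier pairs $(3,1)$ and $(3,0)$.

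(b, c) Within tier $0$ or tier $2$, the relation $Q\gg_i P$ fails by definition. If $k_Q=1$, choose $X$ in tier $0$ with $d(i,X)\le\tau\,d(i,Q)$. Then $d(i,P)\le d(i,X)$ if $k_P=1$, by (a), and $d(i,P)\le\tau\,d(i,X)$ if $k_P=0$.

(d) A candidate outside tier $0$ is strongly preferred to some member of $S$. A candidate in tier $3$ is strongly preferred to one outside tier $0$.
\end{proof}

\subsection{Distortion of the Rule}

\begin{theorem}\label{thm:main}
With threshold $\tau=5/3$, the Tiered Elimination Rule has distortion at most $11/5$ for any number of voters and candidates. No deterministic rule does better with this threshold, even if it is given the rankings. That is, $\drank(5/3)=\dstrong(5/3)=11/5$.
\end{theorem}

\noindent\emph{Main idea.} Suppose $Z$ is removed while $P$ survives. We would like to bound each voter's excess $d(i,P)-2.2\,d(i,Z)$ by a common multiple of her score for $Z$ minus her score for $P$, since these differences have a non-positive sum. The obstacle is a voter who greatly prefers $Z$ to $P$ but scores them alike, because some third candidate is much worse than both. We therefore bring in the remaining candidate $R$ that is farthest from $Z$. The distance $d(Z,R)$ limits how bad any third candidate can be, and a voter close to $Z$ must put $R$ in tier $0$. Since the total score of $R$ is also at least that of $Z$, we can charge part of the excess to $R$. The rule itself never needs to identify $R$.

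The charges to $P$ and $R$ have weights $\alpha$ and $\beta$. These depend on $x=d(Z,P)/d(Z,R)\in[0,1]$, and are the same for all voters. Define $\alpha(x)$ and $\beta(x)$ by linear interpolation between the five values of $x$ in Table \ref{tab:weights}. Note that $\beta=20/69$ whenever $x\le0.6$.

\begin{table}[htb]
\centering
\begin{tabular}{|c|ccccc|}
\hline
$x$ & $0$ & $0.6$ & $0.68$ & $0.8$ & $1$\\ \hline
$\alpha$ & $0$ & $0.59$ & $0.6$ & $0.68$ & $1$\\
$\beta$ & $20/69$ & $20/69$ & $0.25$ & $0.12$ & $0$\\ \hline
$\alpha+\beta$ & $0.2899$ & $0.8799$ & $0.85$ & $0.8$ & $1$\\
$0.4\alpha-0.6\beta$ & $-0.1739$ & $0.0621$ & $0.09$ & $0.2$ & $0.4$\\
$0.6\alpha+\beta$ & $0.2899$ & $0.6439$ & $0.61$ & $0.528$ & $0.6$\\
$(H-1)\alpha+H\beta$ & $0.3922$ & $0.6004$ & $0.55$ & $0.4024$ & $0.3529$\\
$\alpha+0.6\beta$ & $0.1739$ & $0.7639$ & $0.75$ & $0.752$ & $1$\\
$H\alpha+0.4\beta$ & $0.1159$ & $0.9142$ & $0.9118$ & $0.968$ & $H$\\
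$H\alpha+\beta$ & $0.2899$ & $1.0881$ & $1.0618$ & $1.04$ & $H$\\ \hline
\end{tabular}
\caption{The weights, and the combinations of them used in Lemma \ref{lem:weights}. Entries with four decimals are rounded. All others are exact.}
\label{tab:weights}
\end{table}

\begin{lemma}\label{lem:weights}
For every $x\in[0,1]$:
\begin{enumerate}
\item[(W1)] $\frac{13}{16}x\le\alpha\le x\le\alpha+\beta\le1$ and $0\le\beta\le\frac{20}{69}<0.3$.
\item[(W2)] $0.4\alpha-0.6\beta\ge x-0.6$.
\item[(W3)] Both $0.6\alpha+\beta$ and $(H-1)\alpha+H\beta$ are at least $\min\{x,\,1.2-x\}$.
\item[(W4)] $\alpha+0.6\beta\le\max\{x,\,0.8\}$, \ $H\alpha+0.4\beta\le\max\{Hx,\,0.92\}$, \ and $H\alpha+\beta\le\max\{Hx,\,1.15\}$.
\item[(W5)] If $x\ge0.3$, then $\alpha+\beta\ge0.58$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (W1)--(W3), every expression is linear between consecutive columns of Table \ref{tab:weights}, and the inequalities hold in each column.

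For (W4), the table shows that the first and third expressions are at most $0.8$ and $1.15$, respectively, on $[0,0.8]$. The second is at most $0.92$ on $[0,0.68]$. It is at most $Hx$ on $[0.68,0.8]$, because $0.68H=0.92$ and $0.8H>1$. On $[0.8,1]$ we have $\alpha+\beta=x$, which gives all three bounds.

For (W5), on $[0.3,0.6]$ we have $\alpha+\beta\ge0.295+\frac{20}{69}>0.58$. For larger $x$, use $\alpha+\beta\ge x$.
\end{proof}

We can now state the bound for a single voter.

\begin{lemma}\label{lem:charge}
Let $Z,P,R\in S$, not necessarily distinct, satisfy $d(Z,R)=\max_{X\in S}d(Z,X)=1$. Let $x=d(Z,P)$. If voter $i$ gives these candidates the scores $s_Z,s_P,s_R$ in $S$, then
\[
d(i,P)-2.2\,d(i,Z)\ \le\ \alpha(x)\,(s_Z-s_P)+\beta(x)\,(s_Z-s_R).
\]
\end{lemma}
\begin{proof}
Call the left side $F$ and the right side $G$. Let $z,p,r$ be the distances from $i$ to $Z,P,R$, and let $k_Z,k_P,k_R$ and $M$ be as in Lemma \ref{lem:tiers}. The triangle inequality gives
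\begin{equation}\label{eq:tri}
p\le x+z,\qquad x\le p+z,\qquad 1\le r+z,\qquad M\le1+z.
\end{equation}
In particular,
\begin{equation}\label{eq:basic}
F\le x-1.2z.
\end{equation}
For $j=0,1,2$, put $u_j=\frac1{1+t^j}$ and $w_j=(2.2-t^j)u_j=3.2u_j-1$. Explicitly,
\[
(u_0,u_1,u_2)=\left(\tfrac12,\tfrac58,\tfrac{25}{34}\right),\qquad (w_0,w_1,w_2)=(0.6,\,1,\,H).
\]
The scores of tiers $k$ and $k+j+1$ always differ by at most $w_j$. The scores of distinct tiers differ by at least $H-1=\frac6{17}$.

The tier of $R$ gives a lower bound on $z$:
\begin{equation}\label{eq:z}
z\ge\tfrac14\ \text{ if }k_R\ge1,\qquad z\ge\tfrac38\ \text{ if }k_R=k_Z,\qquad z\ge u_\ell\ \text{ if }k_R=k_Z+\ell+1,\ \ell\ge0.
\end{equation}
Each bound combines $1-z\le r$ with Lemma \ref{lem:tiers}. For the first, $r\le0.6(1+z)$. For the second, $r\le\frac53z$ if $k_R\le2$, and $r\le0.36(1+z)$ if $k_R=3$. For the third, $r\le t^\ell z$.

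We now consider five cases, according to the tiers of $P$ and $Z$.

\medskip\noindent\textbf{Case 1: $k_P=k_Z+j+1$ with $j\ge0$.}
Here $p\le t^jz$, so $z\ge u_jx$ by \eqref{eq:tri}. Hence
\[
-F\ \ge\ (2.2-t^j)z\ \ge\ w_jx.
\]
If $k_R\le k_Z$, then $-G\le\alpha w_j\le w_jx$ and we are done. Otherwise write $k_R=k_Z+\ell+1$. By \eqref{eq:z}, it suffices to show that
\begin{equation}\label{eq:case1}
-G\ \le\ \max\{w_jx,\ (2.2-t^j)u_\ell\}.
\end{equation}
If $\ell\ge j$, we use $\alpha+\beta\le1$ and $3.2\beta<1.2\le2.2-t^j$ to get
\[
-G\ \le\ \alpha w_j+\beta w_\ell\ \le\ w_j+3.2\beta(u_\ell-u_j)\ \le\ (2.2-t^j)u_\ell.
\]
If $(\ell,j)=(0,1)$, then $-G\le\alpha+0.6\beta$. If $(\ell,j)$ is $(0,2)$ or $(1,2)$, then $k_Z=0$, and $-G$ equals $H\alpha+0.4\beta$ or $H\alpha+\beta$, respectively. In these three situations, \eqref{eq:case1} is given by the three parts of (W4).

\medskip\noindent\textbf{Case 2: $k_P=k_Z\le2$.}
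Here $p\le\frac53z$, so $-F\ge\frac8{15}z\ge0$. If $k_R\le k_Z$, then $G\ge0$. If $k_R=k_Z+\ell+1$, then
\[
-G\ \le\ \beta w_\ell\ \le\ \tfrac{20}{69}\cdot1.84\,u_\ell\ =\ \tfrac8{15}u_\ell\ \le\ \tfrac8{15}z\ \le\ -F.
\]

\medskip\noindent\textbf{Case 3: $k_P=0<k_Z$.}
Suppose first that $k_Z=1$, so that $G=0.4\alpha+\beta(0.4-s_R)$.
\begin{itemize}
\item If $k_R\le1$, we use Lemma \ref{lem:tiers}(c). It gives $p\le\frac{25}9z$, which is equivalent to $F\le\frac{13}{40}(p-z)$. Thus $F\le\frac{13}{40}x\le0.4\alpha\le G$ by (W1).
\item If $k_R=2$, then $z\ge\frac12$. By \eqref{eq:basic} and (W2), $F\le x-0.6\le0.4\alpha-0.6\beta=G$.
\item If $k_R=3$, then $z\ge\frac58$. In the same way, $F\le x-0.75\le0.4\alpha-0.6\beta-0.15$. This is at most $G$, because $(H-1)\beta<0.15$.
\end{itemize}
Now suppose that $k_Z\ge2$, so that $G\ge\alpha+\beta(s_Z-s_R)$. By (W1), $\alpha\ge x-0.3$.
\begin{itemize}
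\item If $k_R=0$, then $F\le x\le\alpha+\beta\le G$.
\item If $1\le k_R\le k_Z$, then $z\ge\frac14$, so $F\le x-0.3\le\alpha\le G$.
\item If $k_R>k_Z$, then $z\ge\frac12$, so $F\le x-0.6\le\alpha-0.3\le\alpha-(H-1)\beta\le G$.
\end{itemize}

\medskip\noindent\textbf{Case 4: $1\le k_P<k_Z$.}
Here $p\le0.6(1+z)$. This gives $F\le0.6-1.6z$, and also $x\le p+z\le0.6+1.6z$. Adding the two shows that $F\le1.2-x$.
\begin{itemize}
\item If $k_R=0$, then $G=0.6\alpha+\beta$ when $k_Z=2$, and $G\ge(H-1)\alpha+H\beta$ when $k_Z=3$. By (W3), $G\ge\min\{x,1.2-x\}\ge F$.
\item If $1\le k_R<k_Z$, then $G\ge\frac6{17}(\alpha+\beta)$. Since $z\ge\frac14$, we have $F\le\min\{x-0.3,\ 0.2\}$. For $x\le0.3$ this gives $F\le0\le G$. For $x\ge0.3$, (W5) gives $G\ge\frac6{17}\cdot0.58>0.2\ge F$.
\item If $k_R=k_Z$, then $z\ge\frac38$, so $F\le0\le G$.
\item If $k_R>k_Z$, then $k_Z=2$, $k_R=3$, and $z\ge\frac12$. Thus $F\le-0.2\le-(H-1)\beta\le G$.
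\end{itemize}

\medskip\noindent\textbf{Case 5: $k_P=k_Z=3$.}
Here $p\le0.36(1+z)$, so $F\le0.36-1.84z$. If $k_R\ge1$, then $z\ge\frac14$ and $F<0\le G$. So assume $k_R=0$, in which case $G=H\beta$. For $x\le0.6$ we have $G=\frac{20}{51}>0.36\ge F$. For $x\ge0.6$, we use $x\le p+z\le0.36+1.36z$ and $1.84/1.36=H$ to obtain
\[
F\ \le\ 0.36-H(x-0.36)\ \le\ 1.2-Hx\ \le\ 1.2-x-(H-1)\alpha\ \le\ H\beta.
\]
The last two steps use $\alpha\le x$ and (W3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $P$ be the winner and $Z$ any other candidate. Let $S$ be the set of remaining candidates at the start of the round in which $Z$ is removed, so that $P,Z\in S$. Let $R\in S$ be farthest from $Z$. If $d(Z,R)=0$, then $SC(P)=SC(Z)$. Otherwise, rescale the metric so that $d(Z,R)=1$. This changes neither the ballots nor the ratio of social costs.

Write $\mathrm{score}(X)$ for the total score of $X$ in this round, and let $x=d(Z,P)$. Summing Lemma \ref{lem:charge} over all voters gives
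\[
SC(P)-\tfrac{11}5SC(Z)\ \le\ \alpha(x)\big(\mathrm{score}(Z)-\mathrm{score}(P)\big)+\beta(x)\big(\mathrm{score}(Z)-\mathrm{score}(R)\big).
\]
The weights are non-negative and $Z$ has the smallest total score, so the right side is at most $0$. Hence $\dstrong(5/3)\le11/5$. Lemma \ref{lem:known} gives the matching bound $\drank(5/3)\ge\frac{\tau+2}{\tau}=11/5$.
\end{proof}

The proof uses only that $P$ outlasts $Z$. So the reverse order of elimination is a ranking in which each candidate costs at most $11/5$ times as much as any candidate below it.

\section{Choosing the Best Threshold}
A designer who is free to pick the threshold can combine Theorems \ref{thm:lower} and \ref{thm:main}.

\begin{corollary}
$\displaystyle 2.03\ \le\ \inf_{\tau\ge1}\drank(\tau)\ \le\ \inf_{\tau\ge1}\dstrong(\tau)\ \le\ 2.2.$
\end{corollary}

Changing the threshold, collecting rankings, and using a different deterministic rule can therefore together reduce our guarantee by less than $8\%$. By Lemma \ref{lem:known}, any improvement must use a threshold strictly between $5/3$ and $11/5$. In particular, the threshold $1+\sqrt2$, which is optimal for two candidates with rankings \cite{AAZ}, is not optimal when the number of candidates is unrestricted.

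\section{Conclusion}
If voters say when one candidate is more than $5/3$ times as costly as another, a deterministic rule can achieve distortion $11/5$ in elections of any size. This is exactly what the same question yields for two candidates. The match depends on the threshold: at $\tau=2$, extra candidates raise the optimal distortion from $2$ to at least $23/11$.

We have determined the optimal distortion only at $\tau=5/3$, and we do not claim that this is the best threshold. Closing the gap between $2.03$ and $2.2$ is left open, as is the corresponding question for two or more thresholds. Our rule also needs individual ballots, while the rules of \cite{AAZ} need only pairwise counts. It would be useful to know how much of the improvement is possible from those counts alone.

\end{document}
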